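# Optimal Consistency–Robustness Tradeoffs for Learning-Augmented Online Convex Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented algorithm receives a suggested solution. It should cost little more than this advice when the advice is feasible (*consistency*), and remain competitive for any advice (*robustness*). Grigorescu, Lin and Song studied this for online covering with row sparsity $d$ and a convex objective with monotone gradient and growth $p$. Their main theorem states $O(\frac1{1-\lambda})$-consistency with $(O(p\log\frac d\lambda))^p$-robustness.

We show that the optimal robustness of a $(1+\varepsilon)$-consistent algorithm is $(\Theta(p\log d/\varepsilon))^p$, for all $p\ge1$, $d\ge2$ and $0<\varepsilon\le1$. We also find the sharp constant for large $d$ in two regimes. For fixed $p$ and $\varepsilon\to0$, the optimal robustness is $(1+o(1))\big(\frac{p^2}{p+1}\cdot\frac{\ln d}{\varepsilon}\big)^p$. For fixed consistency $C$ and $p\to\infty$, it is $((K^*(C)+o(1))\,p\ln d)^p$, where $K^*(C)=1+\Theta(1/\ln C)$ is given by an explicit family of linear programs.

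## 1 Introduction

An online algorithm commits to decisions before it has seen the whole input, and for covering problems this costs at least a logarithmic factor. Predictions can remove the loss, but they may be wrong. Learning-augmented algorithms [LV21, PSK18] therefore carry two guarantees, one against the prediction and one against the offline optimum. We ask how much of the second must be given up for the first.

**Online convex covering with advice.** Without advice, Azar et al. [ABC+16] obtain competitive ratio $(O(p\log d))^p$. Advice was added to linear covering in [BMS20, GLS+22], and to convex covering by Grigorescu, Lin and Song [GLS25]. For advice $x'$ and $\lambda\in(0,1)$, their main theorem (Theorem 3.2 of the arXiv version) bounds the cost by
$$\min\Big\{O\big(\tfrac1{1-\lambda}\big)f(x')+(O(p\log d))^p\,\mathsf{OPT},\ \ \big(O(p\log\tfrac d\lambda)\big)^p\,\mathsf{OPT}\Big\},$$
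and by $O(\frac1{1-\lambda})f(x')$ if $x'$ is feasible. To our knowledge this is the strongest published statement for the problem. Its analysis does not reach consistency below $2$, and no lower bound on the tradeoff accompanies it. Moreover, the consistency of that algorithm can grow exponentially with $p$ (Remark 2.7).

**Our contributions at a glance.** We give an algorithm with consistency arbitrarily close to $1$, independently of $p$, and prove matching lower bounds. Three parameter choices for the same algorithm give the three results in the abstract.

**Organization.** Section 1.1 fixes the model, Section 1.2 states the results, and Section 1.3 discusses other work. Section 2 presents the algorithm. Sections 3 and 4 prove the lower bounds and sharp constants. Section 5 gives an application, and Section 6 concludes.

### 1.1 Preliminaries

Vectors are compared coordinatewise, and "monotone" means non-decreasing. We write $t_+=\max\{t,0\}$ and $H_D=\sum_{k=1}^D1/k$.

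For $p\ge1$, call $f:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ *$p$-admissible* if it is convex, monotone and continuously differentiable, $f(0)=0$, $\nabla f$ is monotone, and $\langle x,\nabla f(x)\rangle\le pf(x)$. The last condition is equivalent to $f(\theta x)\le\theta^pf(x)$ for all $\theta\ge1$. This is the setting of [GLS25].

**Online covering with advice.** The problem is
$$\min f(x)\ \text{ over }x\in\mathbb R^n_{\ge0}\ \text{ subject to }Ax\ge\mathbf 1 .$$
The algorithm knows $f$, $p$, an integer $d\ge2$, and the advice $x'\ge0$. The rows of $A$ arrive one at a time. Each is nonnegative and has between $1$ and $d$ nonzero entries. The algorithm maintains a feasible solution that can only increase, and we denote its final value by $\bar x$.

**Definition 1.1.** An algorithm is *$C$-consistent* if $f(\bar x)\le Cf(x')$ whenever $Ax'\ge\mathbf1$. It is *$R$-robust* if always $f(\bar x)\le R\cdot\mathsf{OPT}$. Let $R^*(p,d,C)$ be the infimum of the $R$ for which both can be achieved for every $p$-admissible $f$ and every $x'$.

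Randomization does not help, since by convexity an algorithm may output its expected solution. We measure the error of the advice by the cost of its cheapest repair,
$$\eta=\min\{f(v):v\ge0,\ A(x'+v)\ge\mathbf1\}\le\mathsf{OPT}.$$
Throughout,
$$\beta=2+\ln d,\qquad L=\frac{\beta+1}{\beta-1}\ln(1+\beta^2d).$$
Thus $1\le L=O(\log d)$, and $L/\ln d\to1$ as $d\to\infty$.

### 1.2 Our Contributions

#### 1.2.1 The tradeoff for all parameters

**Theorem 1.2 (Informal).** For $0<\varepsilon\le1$, $R^*(p,d,1+\varepsilon)=(\Theta(p\log d/\varepsilon))^p$, with absolute constants. The algorithm also satisfies $f(\bar x)\le\max\{4f(x'),(2pL)^p\eta\}$ on every input.

The formal versions are Theorems 2.1 and 3.1. The choice $\varepsilon=1$ gives all the bounds quoted from [GLS25], for every $\lambda$ at once, with $\eta$ replacing $\mathsf{OPT}$ in the first.

#### 1.2.2 Sharp constants

**Theorem 1.3 (Informal).** For fixed $p$, as $\varepsilon\to0$ and $d\to\infty$,
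$$R^*(p,d,1+\varepsilon)=(1+o(1))\Big(\frac{p^2}{p+1}\cdot\frac{\ln d}\varepsilon\Big)^p .$$

**Theorem 1.4 (Informal).** For fixed $C>1$, as $d\to\infty$ and then $p\to\infty$, the ratio $R^*(p,d,C)^{1/p}/(p\ln d)$ tends to the constant $K^*(C)$ of Definition 4.1. It satisfies
$$1+\frac1{4\ln C}\le K^*(C)\le1+\frac{\pi^2}{6\ln C}.$$

The formal versions are Theorems 3.1 and 4.2. Without advice, ratio $(pL)^p$ is attainable (Lemma 2.4 with $x'=0$). Since $K^*(C)>1$, for large $d$ every constant consistency costs an extra factor exponential in $p$.

### 1.3 Additional Prior Works

**Learning-augmented algorithms.** Buying at a threshold, and randomizing the threshold, come from ski rental [KMMO94, PSK18], whose optimal tradeoff is known [WZ20, BMS20]. A switching strategy for linear covering, attributed to Roie Levin, appears in the arXiv version of [GLS+22]. Recent work treats predicted requests [ASV25], predicted duals [CTT26], and the optimal tradeoff for vertex cover [LRL26]. These papers concern linear costs.

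**Online covering.** Our update rule is that of [BN09, ABC+16] with a smaller additive term. We analyze it with a logarithmic potential measured against a comparator, a standard device (see, e.g., [AGKP22]). Lemma 2.3 is a form of the bounded-growth inequality of [ABC+16]. Norm objectives without advice are studied in [KMS24, KMPS26].

Our lower bounds use the harmonic covering instance [BN09] and nested load-balancing instances [ANR95, AAG+95]. These two ingredients were combined earlier in [ABFP13, ACP14].

## 2 A Switching Algorithm for Online Convex Covering

The algorithm first covers the rows with its own vector $z$. When the offline optimum passes a threshold, it *buys* the advice and outputs $x'+z$ from then on.

Consistency requires $f(x'+z)$ to be close to $f(x')$ at the time of purchase. If $f$ is the $p$-th power of a norm, the triangle inequality ensures this only when $\|z\|=O(\varepsilon/p)\|x'\|$, which loses a factor $p^p$ in robustness. We instead steer $z$ by a combination of $\nabla f(z)$ and the *shifted* gradient $\nabla f(x'+z)$, before the advice is bought.

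**The update.** Let $\Phi$ have a continuous, nonnegative, monotone gradient, and let $a$ be a row. The procedure $\mathrm{Update}(\Phi,a)$ does nothing if $\langle a,z\rangle\ge1$. Otherwise, for $\xi>0$, consider
$$\dot z_j=\frac{a_jz_j+1/(\beta d)}{\nabla_j\Phi(z)+\xi}\qquad\text{for all }j\text{ with }a_j>0,\tag{1}$$
run until $\langle a,z\rangle=1$. The right side is continuous and positive on the compact region that $z$ can visit. So a solution exists by Peano's theorem, and it stops in finite time. The new $z$ is a limit point of the endpoints as $\xi\downarrow0$. The parameter $\xi$ serves only to handle vanishing derivatives.

**Levels.** If $f(x')=0$, we buy the advice at the start. Otherwise we scale $f$ so that $f(x')=1$. The *level* of a row is $s=pL\cdot\mathsf{OPT}^{1/p}$, where $\mathsf{OPT}$ refers to the rows up to and including it.

The parameters are $K>1$, $\mu>1$, $b\in(0,1]$ and $\sigma\in(0,1/K]$. For integers $i\le0$ put
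$$s_i=\mu^i\sigma,\qquad\Phi_i(z)=f(x'+z)+\frac{bs_i}{(Ks_i)^p}f(z).$$

> **Algorithm 1.** Start with $z=0$. When a row $a$ of level $s$ arrives:
>
> 1. If $s>\sigma$, buy the advice, unless it is already bought.
> 2. If the advice is not bought:
>    - if $s=0$, add to $z$ an optimal solution of the rows so far;
>    - if $s_{i-1}<s\le s_i$, run $\mathrm{Update}(\Phi_i,a)$;
>    - output $z$.
> 3. If the advice is bought:
>    - if $\langle a,x'\rangle<1$, run $\mathrm{Update}\big(f(x'+\cdot),\,a/(1-\langle a,x'\rangle)\big)$;
>    - output $x'+z$.

The output is feasible and monotone by construction. The algorithm solves the offline convex program on each prefix, and we do not analyze its running time.

**Theorem 2.1.** Let $0<\varepsilon\le1$. With $K=4$, $\mu=2$, $b=1$ and $\sigma=\frac{\varepsilon}{4(1+\varepsilon)}$, Algorithm 1 is $(1+\varepsilon)$-consistent and $8(8pL/\varepsilon)^p$-robust. Moreover, for every input and every $t\in(0,1)$,
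$$f(\bar x)\le\max\Big\{\frac{1+\varepsilon}{1-t}f(x'),\ \Big(\frac{pL}t\Big)^p\eta\Big\}.\tag{2}$$

We prove the supporting lemmas for general parameters, since later sections reuse them.

**Charging to a comparator.** For $v\ge0$ define $u^v(z)$ by
$$u^v_j(z)=v_j\cdot\frac{\ln\big(1+\beta d\min\{z_j/v_j,\beta\}\big)}{\ln(1+\beta^2d)},$$
with $u^v_j=0$ if $v_j=0$. This map is Lipschitz and monotone, and $0\le u^v(z)\le v$.

**Lemma 2.2.** Suppose consecutive updates with the same $\Phi$ move $z$ to $z^+$, and $v\ge0$ satisfies all their rows. Then
$$\Phi(z^+)-\Phi(z)\le L\,\langle\nabla\Phi(z^+),\,u^v(z^+)-u^v(z)\rangle .$$

*Proof.* Consider one run of (1), and write $c=\nabla\Phi(z)+\xi\mathbf1$ and $u=u^v(z)$. Since $\langle a,z\rangle\le1$, we have $\langle c,\dot z\rangle\le1+1/\beta$.

Let $S=\{j:a_j>0,\ z_j<\beta v_j\}$. Indices outside $S$ contribute at most $\langle a,z\rangle/\beta\le 1/\beta$ to $\langle a,v\rangle$, so $\sum_{j\in S}a_jv_j\ge1-1/\beta$. At almost every time,
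$$\ln(1+\beta^2d)\,\langle c,\dot u\rangle\ge\sum_{j\in S}\frac{a_jv_j\cdot z_j+v_j/(\beta d)}{z_j+v_j/(\beta d)}\ge\sum_{j\in S}\min\{a_jv_j,1\}\ge1-\frac1\beta .$$
The middle step holds because each fraction is a weighted average of $a_jv_j$ and $1$.

Hence $\langle c,\dot z\rangle\le L\langle c,\dot u\rangle$. Integrate, bound $c$ on the right by its final value, and pass to the limit in $\xi$. This proves the claim for one update. Summing over updates and using monotonicity of $\nabla\Phi$ proves it in general. ∎

**Lemma 2.3.** For $y,v\ge0$ and $0<t\le pL$,
$$L\langle\nabla f(y),v\rangle\le t\max\{f(y),(pL/t)^pf(v)\}.$$

*Proof.* Let $\theta=pL/t\ge1$. Convexity and the growth condition give
$$\theta\langle\nabla f(y),v\rangle\le f(\theta v)-f(y)+\langle\nabla f(y),y\rangle\le\theta^pf(v)+(p-1)f(y).$$
The right side is at most $p\max\{f(y),\theta^pf(v)\}$. ∎

If $f(v)=0$, letting $t\to0$ gives $\langle\nabla f(y),v\rangle=0$ for all $y$. So rows of level $0$ change neither $f(z)$ nor $f(x'+z)$.

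**After the purchase.**

**Lemma 2.4.** If the advice is bought when $f(x'+z)=F$, then for every $t\in(0,1)$,
$$f(\bar x)\le\max\{F/(1-t),\,(pL/t)^p\eta\}.$$

*Proof.* A cheapest repair $v$ satisfies every row passed to the update in Step 3. Lemmas 2.2 and 2.3 give $f(\bar x)-F\le t\max\{f(\bar x),(pL/t)^p\eta\}$. So either $f(\bar x)\le(pL/t)^p\eta$ or $(1-t)f(\bar x)\le F$. ∎

If $f(x')=0$, this gives $f(\bar x)\le(pL)^p\eta$, which implies all our upper bounds. In the upper bound proofs we therefore assume $f(x')=1$.

**Before the purchase.** Fix an input. For $i\le0$, let $z^i$ be the value of $z$ after all rows of level at most $s_i$. Put
$$F_i=f(x'+z^i),\qquad h_i=F_i-F_{i-1},\qquad g_i=\frac{bs_i}{(Ks_i)^p}f(z^i).$$
For all sufficiently negative $i$ we have $F_i=1$ and $h_i=g_i=0$.

**Lemma 2.5.** Let $j\le0$, and let $I$ be a set of indices $i\le j$ with $s_j\le pLKs_i$. Then
$$\sum_{i\in I}\Big(h_i+g_i-\mu^{1-p}g_{i-1}-\frac{s_j}{Ks_i}\max\{g_i,bs_i\}\Big)\le s_jF_j.\tag{3}$$

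*Proof.* Let $v$ be optimal for the rows of level at most $s_j$, so $(pL)^pf(v)\le s_j^p$. The vectors $\Delta_i=u^v(z^i)-u^v(z^{i-1})$ are nonnegative and sum to at most $v$. By Lemma 2.2,
$$h_i+g_i-\mu^{1-p}g_{i-1}=\Phi_i(z^i)-\Phi_i(z^{i-1})\le L\langle\nabla f(x'+z^j),\Delta_i\rangle+\frac{bs_i}{(Ks_i)^p}L\langle\nabla f(z^i),v\rangle .$$
By Lemma 2.3 with $t=s_j/(Ks_i)$, the last term is at most $\frac{s_j}{Ks_i}\max\{g_i,bs_i\}$. The first terms on the right sum to at most $L\langle\nabla f(x'+z^j),v\rangle$. By Lemma 2.3 with $t=s_j$, this is at most $s_j\max\{F_j,1\}=s_jF_j$. ∎

**Lemma 2.6.** Suppose $1/K+\mu^{-p}<1$, and let $\Gamma=(1-1/K-\mu^{-p})^{-1}$.

1. $h_j+g_j\le\Gamma s_jF_j$ for all $j\le0$.
2. If the input ends at level $s\le\sigma$, then $f(\bar x)\le(\Gamma F_0/b)(\mu Ks)^p$.
3. If $\mu=2$ and $K\ge4$, then $\Gamma\le4$ and $F_j-1+g_j\le4s_jF_j$ for all $j\le 0$.

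*Proof.* Part 1 holds for very negative $j$. Assume it for $j-1$. Then (3) with $I=\{j\}$, together with $1+\mu^{-p}\Gamma=(1-1/K)\Gamma$, gives
$$h_j+g_j\le(1-\tfrac1K)\,\Gamma s_jF_j+\tfrac1K\max\{g_j,bs_j\}.$$
We have $bs_j\le\Gamma s_jF_j$. If $g_j>\Gamma s_jF_j$, the right side would be less than $g_j$, which is impossible. So the maximum is at most $\Gamma s_jF_j$, and part 1 follows.

Part 2 is clear for $s=0$. If $s_{j-1}<s\le s_j$, then $f(\bar x)=g_j(Ks_j)^p/(bs_j)$. Now use part 1 and $s_j\le\mu s$.

In part 3, $\Gamma\le4$ is immediate. Inequality (3) for a single index $i=j$, together with part 1, gives $h_i+g_i-g_{i-1}\le(1+\Gamma/K)s_iF_i\le2s_iF_i$ for every $i$. Sum over $i\le j$ and use $\sum_{i\le j}s_i=2s_j$. ∎

*Proof of Theorem 2.1.*

**Consistency.** Lemma 2.6(3) gives $F_0\le1/(1-4\sigma)=1+\varepsilon$. If the advice is never bought, then $f(\bar x)\le F_0$. Otherwise Lemma 2.4 applies with $F=F_0$. This proves (2). For feasible advice we have $\eta=0$, and we let $t\to0$.

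**Robustness.** Let $s$ be the final level, so $s^p=(pL)^p\mathsf{OPT}$. If $s\le\sigma$, Lemma 2.6(2) gives $f(\bar x)\le8(8s)^p$. Otherwise $s>\varepsilon/8$, and Lemma 2.4 with $t=1/2$ gives $f(\bar x)\le\max\{4,(2s)^p\}\le4(8s/\varepsilon)^p$. ∎

**Remark 2.7.** The consistency proof in the arXiv version of [GLS25] charges the growth of coordinates with $x_j<x'_j$ to $f(x')$. This can fail for non-separable $f$.

Take $f=(x_1+x_2)^p$, $x'=(1,0)$ and the single row $x_1+x_2/2\ge1$. That algorithm raises $x_1$ and $x_2$ at rates in the ratio $(x_1+1-\lambda/2):(x_2/2+\lambda/2)$. Hence $x_2\ge\lambda x_1/4$ throughout, and finally $x_2\ge2\lambda/9$. Its cost is $(1+x_2/2)^p\ge(1+\lambda/9)^pf(x')$.

## 3 Tight Bounds for Consistency Close to One

**Theorem 3.1.** For all $p\ge1$, $d\ge2$ and $\varepsilon>0$,
$$R^*(p,d,1+\varepsilon)\ge\Big(\frac{p^2}{p+1}\cdot\frac{\ln d}\varepsilon\Big)^p .$$
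For fixed $p$ and $\varepsilon\to0$, uniformly in $d$,
$$R^*(p,d,1+\varepsilon)\le(1+o(1))\Big(\frac{p^2}{p+1}\cdot\frac L\varepsilon\Big)^p .$$

**A covering gadget.** In all our lower bounds, the advice sets one variable $x_0$ to $1$ and the others to $0$. Take disjoint sets of variables $X_1,\dots,X_D$, called *bundles*, and write $x(X_k)$ for the total value of bundle $k$. Start with $S=[D]$. While $S$ is nonempty, present the row
$$x_0+\sum_{k\in S}x(X_k)\ge1,$$
and after the response delete a bundle of largest value from $S$.

The deleted bundle has value at least $(1-x_0)/|S|$. So at the end
$$\textstyle\sum_kx(X_k)\ge(1-x_0)H_D.\tag{4}$$
Offline, one unit distributed arbitrarily within the last bundle satisfies all $D$ rows. The advice also satisfies them.

**Proof of the lower bound.** We use an objective for which a partial purchase of the advice is expensive. Fix $\delta\in(0,1)$, let $U$ be uniform on $[1-\delta,1]$, and define
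$$\varphi(\theta,w)=\mathbb E\max\{U\theta+w^p,\ (\theta+w)^p\}.$$
This function is convex and monotone, vanishes at $0$, and satisfies $\varphi(t\theta,tw)\le t^p\varphi(\theta,w)$ for $t\ge1$.

To check the gradient, let $Q=\int_0^1p(w+t\theta)^{p-1}dt$, which is continuous and monotone in $(\theta,w)$. For $\theta>0$, the second expression attains the maximum exactly when $U\le Q$. Therefore
$$\nabla\varphi=\mathbb E\big[\mathbf 1_{U>Q}\,(U,\,pw^{p-1})+\mathbf 1_{U\le Q}\,p(\theta+w)^{p-1}(1,1)\big].$$
This is continuous on the closed quadrant because $U$ has no atoms. For each $U$ the integrand is monotone, since $U\le Q$ implies $U\le p(\theta+w)^{p-1}$. So $\varphi$ is $p$-admissible. It also satisfies
$$\varphi(0,w)=w^p,\qquad\varphi(1,w)=(1+w)^p,\qquad\varphi(\theta,w)\ge(1-\delta)\theta .$$

Suppose consistency $1+\varepsilon$ and robustness $R$ are achievable. Let $D=d-1$ and $T=((1-\delta)/R)^{1/p}$. Run $N$ gadgets in turn, each on fresh singleton bundles. The objective is $\varphi(x_0,w)$, where $w$ is $T/N$ times the sum of all variables other than $x_0$.

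After $l$ gadgets, $\mathsf{OPT}\le(Tl/N)^p$, so robustness forces $x_0\le(l/N)^p$. By (4), after all gadgets,
$$w\ge\frac{TH_D}N\sum_{l=1}^N\big(1-(l/N)^p\big)\ge TH_D\Big(\frac p{p+1}-\frac1N\Big).$$
Now present the row $x_0\ge1$. Consistency gives $(1+w)^p\le1+\varepsilon$, so $w\le\varepsilon/p$. Let $N\to\infty$ and $\delta\to0$, and use $H_{d-1}\ge\ln d$. ∎

**Proof of the upper bound.** Fix $\delta\in(0,1)$. Choose an integer $N\ge2/\delta$ with $8(N+1)4^{-N}+8\cdot2^{-N}\le\delta$. Use Algorithm 1 with $K=4^N$, $\mu=2$ and $b=1$. We first show that every threshold $\sigma\le1/K$ gives
$$F_0\le1+(1+\delta)\sigma.\tag{5}$$

Lemma 2.6 gives $F_0\le2$. It then gives $F_0\le1+8/K$, $\max\{g_i,s_i\}\le8s_i$, and $F_{-N}-1+g_{-N}\le8\cdot2^{-N}\sigma$. Apply (3) with $j=0$ and $I=\{-N+1,\dots,0\}$. Since $\mu^{1-p}\le1$, telescoping yields
$$F_0-F_{-N}-g_{-N}\le\sigma F_0+8N\sigma/K.$$
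Together these inequalities prove (5).

Let $\bar\sigma=\frac{(p+1)\varepsilon}{p(1+\delta)^2}$, which is at most $1/K$ for small $\varepsilon$. Run $N$ copies of the algorithm with thresholds $\bar\sigma(l/N)^{1/p}$, $l\in[N]$, and output their average. By convexity, its cost is at most their average cost.

The average threshold is at most $\bar\sigma(\frac p{p+1}+\frac1N)\le\varepsilon/(1+\delta)$. So (5) gives consistency $1+\varepsilon$.

At final level $s$, at most a fraction $(s/\bar\sigma)^p$ of the copies have bought the advice. By Lemma 2.4 with $t=\delta$, each of them costs at most $\frac{1+2\bar\sigma}{1-\delta}+(s/\delta)^p$. By Lemma 2.6(2), every other copy costs at most $8(2Ks)^p$. The robustness is therefore at most
$$(pL)^p\Big(\frac{1+2\bar\sigma}{(1-\delta)\bar\sigma^p}+\delta^{-p}+8(2K)^p\Big).$$
The first term dominates as $\varepsilon\to0$, and $\delta$ was arbitrary. ∎

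## 4 Tight Bounds for Constant Consistency

For large $p$ and small $b$, the error terms in (3) vanish. We show that the remaining inequalities describe exactly what an adversary can force.

**Definition 4.1.** Let $K>1$. A *$K$-schedule* is a finite list $(s_i,h_i,g_i)_{i=1}^r$ with $0<s_1<\dots<s_r\le1/K$ and $h_i,g_i\ge0$ such that, writing
$$F_j=1+\sum_{i\le j}h_i,\qquad\nu_i(s)=\Big(h_i+g_i-\frac{s}{Ks_i}\,g_i\Big)_+,$$
we have
$$\sum_{i\le j}\nu_i(s_j)\le s_jF_j\qquad\text{for all }j\in[r].\tag{6}$$
Its *value* is $F_r$. Let $\Lambda(K)$ be the supremum of these values, and set
$$K^*(C)=\inf\{K>1:\Lambda(K)<C\}.$$

For fixed levels $s_i$, maximizing the value is a linear program.

**Theorem 4.2.** For every $C>1$,
$$\lim_{p\to\infty}\liminf_{d\to\infty}\frac{R^*(p,d,C)^{1/p}}{p\ln d}=\lim_{p\to\infty}\limsup_{d\to\infty}\frac{R^*(p,d,C)^{1/p}}{p\ln d}=K^*(C).$$

The next lemma gives the estimates on $K^*(C)$ in Theorem 1.4.

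**Lemma 4.3.** The function $\Lambda$ is strictly decreasing, and
$$\frac1{4(K-1)}\le\ln\Lambda(K)\le\frac{\pi^2}{6(K-1)}.$$

*Proof.* Given a schedule, let $F(s)=1+\sum_{s_i\le s}h_i$. Apply (6) to the last $j$ with $s_j\le s$, if there is one. Every $i\le j$ with $s_i>s/K$ has $\nu_i(s_j)\ge h_i$, so $F(s)-F(s/K)\le sF(s)$. Iterating from $s=1/K$ gives
$$\ln\Lambda(K)\le-\sum_{k\ge1}\ln(1-K^{-k})=\sum_{l\ge1}\frac1{l(K^l-1)}\le\sum_{l\ge1}\frac1{l^2(K-1)}.$$

For the lower bound, take $s_i=K^{-1-2(r-i)}$, $g_i=h_i/(K-1)$ for $i<r$, and $g_r=0$. Then $\nu_i(s_j)=0$ for $j>i$. Choose each $h_i$ so that (6) is tight. This gives $F_{r-1}/F_r=1-1/K$, and $F_{i-1}/F_i=1-K^{-2(r-i)}/(K+1)$ for $i<r$. Using $-\ln(1-t)\ge t$ and letting $r\to\infty$,
$$(K-1)\ln\Lambda(K)\ge1-\frac1K+\frac1{(K+1)^2}\ge\frac14 .$$

Finally, let $K<K'$. Multiplying all entries of a $K'$-schedule by $K'/K$ gives a $K$-schedule. So $\Lambda(K)-1\ge(K'/K)(\Lambda(K')-1)$. ∎

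### 4.1 The upper bound

Fix $K$ with $\Lambda(K)<C$, and fix $\mu>1$. Run Algorithm 1 with $\sigma=1/K$ and $b=1/p$. We claim that for all large $p$, every run has $F_0\le C$, whatever $d$, $f$ and the input are.

For large $p$ we have $\Gamma\le2K/(K-1)$. Inequality (3) with $I=\{j\}$ and Lemma 2.6(1) then give
$$h_j\le(1+b+\mu^{-p}\Gamma)s_jF_j\le\sqrt K\,s_jF_j.$$
Thus $F_0\le\prod_{j\le0}(1-\mu^j/\sqrt K)^{-1}<\infty$. By Lemma 2.6(1), $h_j+g_j\le cs_j$ for a constant $c$ depending only on $K$ and $\mu$.

Suppose there are runs with $p\to\infty$ and $F_0>C$. Pass to a subsequence along which every $h_i$ and $g_i$ converges, and use the same symbols for the limits. By dominated convergence, $F_j=1+\sum_{i\le j}h_i$ and $F_0\ge C$. For every $j$ and every finite set $I$ of indices $i\le j$, inequality (3) becomes
$$\sum_{i\in I}\Big(h_i+g_i-\frac{s_j}{Ks_i}g_i\Big)\le s_jF_j.$$
Choosing $I$ to contain only positive terms shows that $(s_i,\,h_i/F_{-N},\,g_i/F_{-N})_{-N<i\le0}$ is a $K$-schedule. Its value is $F_0/F_{-N}$. Letting $N\to\infty$ gives $F_0\le\Lambda(K)<C$, a contradiction.

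So the algorithm is $C$-consistent for large $p$. Let $s$ be the final level. If $s\le1/K$, the cost is at most $p\Gamma C(\mu Ks)^p$ by Lemma 2.6(2). Otherwise Lemma 2.4 with $t=1/K$ bounds it by $\frac{CK}{K-1}(Ks)^p$. Hence, uniformly in $d$,
$$R^*(p,d,C)^{1/p}\le(1+o(1))\,\mu KpL\qquad\text{as }p\to\infty.$$
Letting $\mu\downarrow1$ and $K\downarrow K^*(C)$ proves the upper bound. ∎

### 4.2 The lower bound

Fix rationals $K\in(1,K^*(C))$ and $q\in(0,1)$. By Lemma 4.3, some $K$-schedule has value $F_r>C$. Shrinking all $h_i,g_i$ by a common factor close to $1$ makes (6) strict. After a perturbation we may therefore assume that all entries are positive rationals. Put $\gamma_i=g_i/(h_i+g_i)$.

The instance has one stage for each entry of the schedule. Work can go to *main* machines, where it interacts with the advice, or to *side* machines, where it does not. Robustness lets the algorithm divert only a share $\gamma_i$ of stage $i$ to the side. The offline solution for a later stage can divert more, which frees main machines for new work.

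We first construct the main machines, independently of $p$.

**Lemma 4.4.** There are a finite set of machines and a finite sequence of *tasks* $(P,\alpha)$, grouped into stages $1,\dots,r$, with the following properties. Here $P$ is a nonempty set of machines and $\alpha>0$.

- (a) Each set $P$ is contained in, or disjoint from, each earlier one.
- (b) If each task of each stage $i$ adds $(1-\gamma_i)\alpha$ to every machine in its set, the resulting loads $y_m$ satisfy $\operatorname{avg}_m e^{y_m}\ge F_r$.
- (c) For each $j$, every task of every stage $i\le j$ can distribute a total load $\frac{\nu_i(s_j)}{h_i+g_i}\,\alpha|P|$ over its set $P$, so that no machine receives more than $s_j/q$ altogether.

*Proof.* We work on $[0,1]$, with $|P|$ denoting length and loads being step functions. All breakpoints will be rational. At the end we cut $[0,1]$ into equal intervals that respect all breakpoints, and these are the machines.

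After stage $j$ we maintain:

- a positive, rational-valued step function $W\le e^y$ with $\int W=F_j$;
- disjoint sets $U_1,\dots,U_j$ with $\int_{U_i}W=\nu_i(s_j)/s_j$;
- a placement as in (c), in which stage $i$ uses only $U_i$.

Initially $W=1$ and $y=0$. By *cells* we mean the intervals of a finite partition on which all sets and functions constructed so far are constant. Stage $j$ has two steps.

*Making room.* For each $i<j$ with $\nu_i(s_{j-1})>0$, keep a fraction
$$\frac{\nu_i(s_j)/s_j}{\nu_i(s_{j-1})/s_{j-1}}\le1$$
of every cell of $U_i$. On the part kept, multiply the placement by $s_j/s_{j-1}$. This gives the required total loads and the required value of $\int_{U_i}W$, with maximum load at most $s_j/q$. If $\nu_i(s_{j-1})=0$, then $U_i$ is empty and stays so.

Write $\nu=\nu_j(s_j)\ge h_j$ and $\theta=s_jh_j/\nu\in(0,1)$. By (6), the integral of $W$ outside $\bigcup_{i<j}U_i$ is
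$$F_{j-1}-\sum_{i<j}\frac{\nu_i(s_j)}{s_j}\ \ge\ \frac\nu{s_j}-h_j=(1-\theta)\frac\nu{s_j}.$$
Choose $U_j$ in this free region with $\int_{U_j}W=(1-\theta)\nu/s_j$.

*Adding tasks.* Cut each cell $E$ of $U_j$ into $M$ equal pieces $E_1,\dots,E_M$. For $k=1,\dots,M$, issue the task with
$$P=E_k\cup\dots\cup E_M,\qquad\alpha=\frac{s_j(h_j+g_j)}{q\,\nu\,(M-k+1)}.$$
Property (a) holds. Placing task $k$ entirely on $E_k$ gives load $s_j/q$, as (c) requires.

On $E_k$, the function $y$ increases by
$$\Delta y=\frac\theta q\sum_{l\le k}\frac1{M-l+1}\ge\frac\theta q\ln\frac M{M-k+1}.$$
So the average of $e^{\Delta y}$ over $E$ is at least $\frac1M\sum_{k=1}^M(k/M)^{-\theta/q}$. As $M\to\infty$ this tends to $\int_0^1t^{-\theta/q}dt$, which exceeds $1/(1-\theta)$.

For large $M$ we can thus multiply $W$ on the pieces by positive rationals that are at most $e^{\Delta y}$ and average exactly $1/(1-\theta)$. Then $\int_{U_j}W=\nu/s_j$, and $\int W$ has grown by $h_j$. ∎

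Let $T$ be the number of tasks. Take any $p$ large enough that
$$1+T\le q^{-p},\qquad pq^{3p}\le1-q,\qquad\operatorname{avg}_m(1+y_m/p)^p>C(1+1/p).\tag{7}$$
The last condition holds for large $p$ by (b). Put $\omega=q^{1/p}$, and choose an integer $N$ with $\frac1{N(1-\omega)}\le(1-q)\min_i\gamma_i$.

**The instance.** The machines of Lemma 4.4 form the *main pool*. Each task $(P,\alpha)$, say of stage $i$, also gets a private *side pool*. This pool has nested subsets $P'_1\supset\dots\supset P'_{N+1}$, where $P'_k$ contains a fraction $q^{k-1}$ of the pool. Its $k$-th *ring* $P'_k\setminus P'_{k+1}$ contains a fraction $\pi_k=(1-q)q^{k-1}$.

Split the task into $N$ consecutive *jobs*. Let $\tau_i=Ks_i/\gamma_i$, and for job $k$ put
$$\alpha_k'=\frac{(1-q)\tau_i}p\,(N\pi_k)^{-1/p}.$$
Job $k$ has $D$ variables for each machine of the main pool and of its side pool. One unit of such a variable adds to the load $\ell_m$ of its machine the amount
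$$\frac{\alpha|P|}{qpNH_D}\ \text{ in the main pool},\qquad\frac{\alpha'_k|P'_k|}{H_D}\ \text{ in the side pool}.$$
The job is presented by the gadget of Section 3. Its $l$-th bundle consists of the job's $l$-th variable on each machine of $P\cup P'_k$. The objective is
$$f(x)=\frac{x_0}p+\operatorname*{avg}_{m\text{ in the main pool}}(x_0+\ell_m)^p+\sum_{\text{side pools }B}\ \operatorname*{avg}_{m\in B}\ell_m^p .$$
It is $p$-admissible, and $f(x')=1+1/p$.

The total number $M_0$ of machines does not depend on $D$. With $D=\lfloor(d-1)/M_0\rfloor$, rows have sparsity at most $d$, and $H_D/\ln d\to1$. Suppose, for a contradiction, that some algorithm is $C$-consistent and $(q^6KpH_D)^p$-robust.

**Symmetry.** Both $f$ and $x'$ are invariant under permutations of the machines within pools. Replace the algorithm $\mathcal A$ by the average of $\rho^{-1}\mathcal A(\rho\,\cdot)$ over all such permutations $\rho$. By convexity both guarantees are preserved. The output is now fixed by every such permutation that fixes all rows presented so far.

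By (a) and the nesting of the side sets, at the end of job $k$ this includes all permutations of $P$ and of $P'_k$. So the job's variables are spread evenly over each of these two sets. By (4), there is a share $\phi_k\in[0,1]$ such that the job has added at least
$$(1-x_0)(1-\phi_k)\frac{\alpha}{qpN}\ \text{ to each machine of }P,\qquad(1-x_0)\phi_k\alpha'_k\ \text{ to each machine of }P'_k.\tag{8}$$

**The offline cost.** Consider the end of stage $j$, and set $x_0=0$. For job $k$ of a task of stage $i\le j$, spread a share $\psi_i=\min\{1,s_j/\tau_i\}$ of its unit evenly over the $k$-th ring. That side pool then costs
$$\sum_k\pi_k\Big(\frac{\psi_i\alpha'_k}{(1-q)H_D}\Big)^p=\Big(\frac{\psi_i\tau_i}{pH_D}\Big)^p\le\Big(\frac{s_j}{pH_D}\Big)^p.$$
The remaining share is $1-\psi_i=\nu_i(s_j)/(h_i+g_i)$. By (c), these shares fit on the main pool with loads at most $s_j/(q^2pH_D)$. Using (7),
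$$\mathsf{OPT}\le(1+T)\Big(\frac{s_j}{q^2pH_D}\Big)^p\le\Big(\frac{s_j}{q^3pH_D}\Big)^p .$$
By robustness, the algorithm's solution at the end of stage $j$ satisfies
$$f(x)\le(q^3Ks_j)^p.\tag{9}$$
In particular $x_0\le pq^{3p}$, so $1-x_0\ge q$ throughout all stages.

**The diverted share.** Fix a task of stage $i$, and let $Y_k=\sum_{l\le k}\omega^{k-l}\phi_l$. Write $\bar Y$ and $\bar\phi$ for averages over $k\in[N]$. By (8), each machine of the $k$-th ring has load at least $q\alpha'_kY_k$. By Jensen's inequality, the side pool costs at least $(q(1-q)\tau_i\bar Y/p)^p$. So (9) at the end of stage $i$ gives
$$\bar Y\le\frac{q^2p\gamma_i}{1-q}.$$
We have $\phi_k=Y_k-\omega Y_{k-1}$ and $Y_N\le1/(1-\omega)$. Also $1-\omega\le\ln(1/q)/p\le(1-q)/(qp)$. Hence
$$\bar\phi=(1-\omega)\bar Y+\frac{\omega Y_N}N\le q\gamma_i+\frac1{N(1-\omega)}\le\gamma_i .$$

**The contradiction.** By (8), each task of stage $i$ therefore adds at least $(1-\gamma_i)\alpha/p$ to every machine of $P$. So $\ell_m\ge y_m/p$ on the main pool. Now present the row $x_0\ge1$. The advice is feasible, but by (7),
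$$f(\bar x)\ge\operatorname{avg}_m(1+y_m/p)^p>Cf(x').$$

Thus $\liminf_{d\to\infty}R^*(p,d,C)^{1/p}/(p\ln d)\ge q^6K$ for all large $p$. Letting $q\uparrow1$ and $K\uparrow K^*(C)$ completes the proof of Theorem 4.2. ∎

## 5 Application: Online Mixed Covering and Packing

Here the objective is $\|Bx\|_p$ for a known nonnegative matrix $B$. The bounds stated in [GLS25] are consistency $O(\frac1{1-\lambda})$ and robustness $O(p\log\frac d\lambda)$.

**Corollary 5.1.** For every $\delta\in(0,1]$, online mixed covering and packing has a $(1+\delta)$-consistent, $O((p+1/\delta)\log d)$-robust algorithm.

*Proof.* The function $\|Bx\|_p^p$ is $p$-admissible. Apply Theorem 2.1 with $\varepsilon=\min\{1,p\delta\}$ and take $p$-th roots. The consistency is $(1+\varepsilon)^{1/p}\le1+\delta$, and the robustness is at most $64L\max\{p,1/\delta\}$. ∎

In particular, consistency $1+1/p$ is compatible with the classical ratio $O(p\log d)$. The term $(\log d)/\delta$ is necessary even when $B$ has one row, because the instance of Theorem 3.1 with exponent $1$ has a linear objective.

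## 6 Conclusion

For consistency in $(1,2]$, we determined the optimal robustness up to an absolute constant in the base of the exponent. For large $d$, we determined that constant when the consistency tends to $1$, and for every fixed consistency when $p$ tends to infinity.

The exact constant remains open when both $p>1$ and $C$ are fixed. Our shifted gradient also uses the whole advice vector from the start, so the optimal tradeoff for advice revealed over time is a separate question.
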